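# Recovering the Energy of a Nonsmooth Programming Circuit From Its Convergence Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In 2004 Forti, Nistri, and Quincampoix introduced the generalized nonlinear programming circuit (G-NPC) and estimated its convergence time from the data of the problem being solved. This paper asks the opposite question: how much of the problem is revealed by the convergence time, known as a function of the initial state? For a *convex* energy with a minimizer, it is shown that the time determines the energy, up to an additive constant, wherever the time is finite, and a recovery formula is given. Uniqueness extends to *nonconvex* regular energies that are bounded below and take finitely many values on the target set, provided the time is finite on a dense set. For Lipschitz convex energies with finite convergence times the recovery is *stable*, with a logarithmic modulus independent of the dimension. For linear programming circuits above the usual saturation threshold, energy and time are *reciprocal*: the Fréchet gradient inclusion of the convergence time reaches the optimum in a time exactly equal to the initial energy gap. If the constraint hyperplanes are distinct and a strictly feasible point is known, the convergence time therefore reveals the cost vector and every constraint. Feasible initial states alone do not suffice in general.**

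***Index Terms*—Convergence in finite time, gradient inclusions, inverse problems, linear programming, neural networks, reciprocity, sliding modes.**

## Notation

| | |
|---|---|
| $\langle x,y\rangle$, $\Vert x\Vert$ | Scalar product and Euclidean norm in $\mathbb R^q$. |
| $\overline E$, $\partial E$ | Closure and boundary of $E\subset\mathbb R^q$. |
| $W'(x;v)$ | One-sided directional derivative of $W$. |
| $\partial W(x)$ | Clarke's generalized gradient of $W$. |
| $\hat\partial T(x)$ | Fréchet subdifferential of $T$. |

## I. Introduction

Analog circuits for optimization, such as the nonlinear programming circuit (NPC) of Kennedy and Chua [1], compute by descending an energy function until they come to rest. In the generalized circuit (G-NPC) of Forti, Nistri, and Quincampoix [2], the constraints are enforced by ideal saturating diodes. The energy $W$ is then nonsmooth, and sliding modes allow the exact solution of a linear programming (LP) problem to be reached in a finite time $T$, which depends on the initial state.

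The passage from $W$ to $T$ has been studied at length. Finite-time convergence results for optimization networks are given in [2]–[5], and trajectories of related inclusions for linear and quadratic programs are computed exactly in [6]. For homogeneous convex energies, two-sided estimates are known [7], and for a special class of norms $T$ is the dual norm [8]. In [2, Table I] estimated and true times are compared at ten initial states, and the discrepancy leads the authors to suggest that a better estimate should use more of the geometry of $W$.

This raises a question which, to our knowledge, has not been considered. How much of that geometry does the true convergence time contain? Suppose that we may choose the initial state and measure how long the circuit takes to settle, but see neither the trajectory nor the circuit. Can two different problems give the same measurements?

Where $W$ and $T$ are smooth, $T$ decreases at unit rate along $\dot x=-\nabla W(x)$, so that
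$$\langle\nabla T(x),\nabla W(x)\rangle=1. \tag{1}$$
This classical equation is symmetric in $T$ and $W$, and in the smooth case it can be solved for $W$ by characteristics. In the presence of sliding modes it is not enough. For example, the energy $\max\{|x_1|,|x_2|\}$ has convergence time $T=|x_1|+|x_2|$, yet the different convex function $(|x_1|+|x_2|)/2$ also satisfies (1) almost everywhere and vanishes at the origin. The information that separates the two lies on a set of measure zero. Moreover, for a general G-NPC the trajectories need not be unique, and $T$ is only known to be lower semicontinuous.

We show that $T$ nevertheless determines $W$, for convex energies wherever $T$ is finite (Theorem 2), and for nonconvex regular energies under a condition on the target set (Theorem 1). The method is to combine two circuits having the same $T$ into a third gradient system, in which one of them may run backward. This system can be steered to the target while the difference of the two energies is held almost constant. For Lipschitz convex energies, Theorem 3 bounds the effect of errors in $T$. For LP circuits the symmetry of (1) becomes an exact reciprocity law (Theorem 4), and the data of the problem can be read from $T$ (Theorem 5).

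The closest results we know concern determination by the *slope* $\operatorname{dist}(0,\partial W(x))$. The slope determines a convex function that is bounded below [9], [10], and it does so stably when minimizers exist [11]. Together with the values on the critical set, it also determines coercive nonconvex functions [12]. The slope is a local quantity, whereas $T$ is accumulated along an unobserved trajectory, and the two problems behave differently. Theorem 1 b) needs no prescribed values on the target. On the other hand, the extension to extended-valued convex functions, which is true for slopes [10], is false for times (Example 2). Recovery of a drift or potential from first-passage times has also been studied for scalar diffusions [13], [14].

### A. Preliminaries

*1) Regular Functions:* A locally Lipschitz function $W:\mathbb R^q\to\mathbb R$ is *regular* if $W'(x;v)$ exists and equals $\max_{\xi\in\partial W(x)}\langle\xi,v\rangle$ for all $x,v$. Convex functions and $C^1$ functions are regular, as are finite sums and maxima of regular functions. The map $\partial W$ is upper semicontinuous (u.s.c.) with nonempty compact convex values [15]. We use the following rule, see [2, Property 1].

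*Property 1 (Chain Rule):* If $W$ is regular and $x(\cdot)$ is absolutely continuous, then for almost all (a.a.) $t$
$$\frac{d}{dt}W(x(t))=\langle\xi,\dot x(t)\rangle\qquad\forall\xi\in\partial W(x(t)).\qquad\blacksquare$$

*2) Differential Inclusions:* A solution of $\dot x\in F(x)$ is an absolutely continuous function satisfying the inclusion for a.a. $t$. If $F$ is u.s.c. with nonempty compact convex values, local solutions exist from every point, and uniform limits of solutions are solutions [16].

Let $T:\mathbb R^q\to\mathbb R\cup\{+\infty\}$. We write $\zeta\in\hat\partial T(x)$ if $T(x)$ is finite and
$$T(y)\ge T(x)+\langle\zeta,y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x. \tag{2}$$

*Property 2 (Weak Decrease):* Let $T$ be lower semicontinuous, let $F$ be u.s.c. with nonempty compact convex values, and let $\Omega$ be open. Suppose that for all $x\in\Omega$ and $\zeta\in\hat\partial T(x)$ there is $v\in F(x)$ with $\langle\zeta,v\rangle\le-1$. Then, for each $x_0\in\Omega$ with $T(x_0)<+\infty$, there are $\theta>0$ and a solution $y:[0,\theta]\to\Omega$ of $\dot y\in F(y)$ such that $y(0)=x_0$ and $T(y(t))\le T(x_0)-t$. ■

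This is [17, Ch. 4, Th. 6.1], applied to the function $(x,t)\mapsto T(x)+t$ and the map $F\times\{1\}$. The growth condition required there is met by composing $F$ with the projection onto a small closed ball about $x_0$. The proximal subgradients used there are in particular Fréchet subgradients.

*3) Convex Gradient Inclusions:* Let $W$ be convex, and let $m(x)$ be the element of least norm of $\partial W(x)$. Then $\dot x\in-\partial W(x)$ has a unique forward solution from each point, and the distance between two solutions is nonincreasing. The right derivative of a solution is $-m(x(t))$ at every $t\ge0$, and $\|m(x(t))\|$ is nonincreasing [18, Th. 3.1].

## II. Convergence Time of G-NPC

### A. G-NPC

Consider the problem of minimizing $\phi(x)$ over $\mathcal S=\{x\in\mathbb R^q:f_j(x)\ge0,\ j=1,\dots,p\}$. Denote its optimal set by $\mathcal M$ and its optimal value by $\phi_m$. With unit capacitances, and diodes saturating at $-\sigma$, G-NPC obeys [2]
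$$\dot x\in-\partial W(x),\qquad W(x)=\phi(x)+\sigma\sum_{j=1}^p\max\{0,-f_j(x)\}. \tag{3}$$
Until Section IV, the particular form of $W$ plays no role.

*Assumption 1:* The energy $W:\mathbb R^q\to\mathbb R$ is regular and bounded below. ■

This holds if $\phi$ and all $-f_j$ are regular and $\phi$ is bounded below. It also holds for the convex problems of [2, Th. 2], where $\sigma$ is large enough that $W$ has minimum $\phi_m$, attained exactly on $\mathcal M$.

### B. Convergence Time

*Definition 1:* Let $E\subset\mathbb R^q$ be a nonempty closed set, called the *target*. The *convergence time* $T(x)\in[0,+\infty]$ is the infimum of the instants $t\ge0$ at which some solution of (3) starting from $x$ lies in $E$. ■

For the convex problems just mentioned and $E=\mathcal M$, this is the time $\mathcal T_c$ of [2].

*Property 3:* Under Assumption 1 the following hold.

a) $T$ is lower semicontinuous, and $E=\{x:T(x)=0\}$.

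b) Along every solution of (3), $T(x(0))\le T(x(t))+t$.

c) If $T(x_0)<+\infty$, some solution starting from $x_0$ satisfies $T(x(t))=T(x_0)-t$ on $[0,T(x_0)]$. ■

*Proof:* Property 1 with $\xi=-\dot x$ gives
$$\int_0^t\|\dot x(s)\|^2ds=W(x(0))-W(x(t)). \tag{4}$$
Hence $\|x(t)-x(0)\|^2\le t\,(W(x(0))-\inf W)$. Solutions are therefore global, and those starting in a bounded set are equibounded and equi-Lipschitz on bounded intervals.

If $x_n(0)\to x_0$, $x_n(t_n)\in E$, and $t_n\to t$, then a subsequence converges to a solution that starts from $x_0$ and lies in $E$ at time $t$. Thus a finite infimum in Definition 1 is attained, and a) holds. Concatenation of solutions gives b). Along a solution attaining the infimum we have $T(x(t))\le T(x_0)-t$, and b) gives equality. ■

The next property is the form of (1) that remains valid on sliding modes. The device of testing a lower semicontinuous value function along both forward and backward trajectories comes from optimal control [19].

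*Property 4:* Suppose that Assumption 1 holds, $x\notin E$, and $\zeta\in\hat\partial T(x)$. Then there is $\xi\in\partial W(x)$ such that $\langle\zeta,\xi\rangle=1$. ■

*Proof:* Take a solution from $x$ as in Property 3 c). The quotient $(x-x(t))/t$ is an average of elements of $\partial W(x(s))$, $0\le s\le t$. Since $\partial W$ is u.s.c. with compact convex values, the quotient tends to some $\xi^+\in\partial W(x)$ along a sequence $t\to0^+$. By (2),
$$-t=T(x(t))-T(x)\ge\langle\zeta,x(t)-x\rangle+o(t),$$
so $\langle\zeta,\xi^+\rangle\ge1$.

Next, let $z(\cdot)$ be a local solution of $\dot z\in\partial W(z)$ with $z(0)=x$. Its time reversal solves (3), so Property 3 b) and (2) give
$$t\ge T(z(t))-T(x)\ge\langle\zeta,z(t)-x\rangle+o(t).$$
As before, we obtain $\xi^-\in\partial W(x)$ with $\langle\zeta,\xi^-\rangle\le1$. A convex combination of $\xi^+$ and $\xi^-$ has the required property. ■

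We call
$$\dot y\in-\hat\partial T(y) \tag{5}$$
the *reciprocal inclusion* of G-NPC. It is defined by the measured times alone.

*Property 5:* Suppose that Assumption 1 holds. If a solution of (5) stays outside $E$ on $[0,s_1)$, then $W(y(s))=W(y(0))-s$ on that interval. ■

*Proof:* For a.a. $s$, apply Property 4 with $\zeta=-\dot y(s)$, and insert the resulting $\xi$ in Property 1. This gives $dW(y(s))/ds=-1$. ■

Since $\hat\partial T$ may be empty and is not u.s.c., standard existence theorems do not apply to (5). We prove existence for LP circuits in Section IV. The results of Section III do not rely on it.

## III. Main Results

Section III-A proves uniqueness without convexity. Section III-B gives a recovery formula for convex energies, and Section III-C considers errors in the convergence time.

### A. General Nonconvex Energies

*Lemma 1:* Let $W$ satisfy Assumption 1 and have convergence time $T$. Let $U$ be regular, set $h=W-U$, and let $\rho\in C^1(\mathbb R)$ be nonnegative. Suppose that for all $x\notin E$ and $\zeta\in\hat\partial T(x)$ there is $\eta\in\partial U(x)$ such that
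$$\rho'(h(x))\,\bigl(1-\langle\zeta,\eta\rangle\bigr)\ge0. \tag{6}$$
Then, for each $x_0$ with $0<T(x_0)<+\infty$, there is $z\in\partial E$ such that
$$W(z)+\rho(h(z))+\frac{\|z-x_0\|^2}{T(x_0)}\le W(x_0)+\rho(h(x_0)). \tag{7}$$
■

*Proof:* Put $\Omega=\mathbb R^q\setminus E$, $r(x)=\rho'(h(x))$, $H=W+\rho\circ h$, and
$$F(x)=-(1+r(x))\,\partial W(x)+r(x)\,\partial U(x).$$
Since $r$ is continuous, $F$ is u.s.c. with nonempty compact convex values.

Let $x\in\Omega$ and $\zeta\in\hat\partial T(x)$. Take $\xi$ from Property 4 and $\eta$ from (6). Then $v=-(1+r)\xi+r\eta\in F(x)$ satisfies
$$\langle\zeta,v\rangle=-1-r\,(1-\langle\zeta,\eta\rangle)\le-1.$$
Thus Property 2 applies to $T$ and $F$.

Along *any* solution of $\dot y\in F(y)$ we can write, for a.a. $t$, $\dot y=-(1+r)\xi+r\eta$ with $\xi\in\partial W(y)$ and $\eta\in\partial U(y)$. Using these particular vectors in Property 1, we obtain
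$$\frac{d}{dt}H(y(t))=(1+r)\langle\xi,\dot y\rangle-r\langle\eta,\dot y\rangle=-\|\dot y\|^2. \tag{8}$$

Let $\mathcal K$ be the set of pairs $(t,z)\in[0,+\infty)\times\overline\Omega$ such that
$$T(z)+t\le T(x_0),\qquad\|z-x_0\|^2\le t\,(H(x_0)-H(z)). \tag{9}$$
It contains $(0,x_0)$. It is closed because $T$ is lower semicontinuous, and bounded because $T\ge0$ and $H\ge\inf W$. Choose $(t,z)\in\mathcal K$ with $t$ maximal, and note that (9) implies $H(z)\le H(x_0)$.

Suppose that $z\in\Omega$. By Property 2 and (8), there are $\theta>0$ and $\tilde z\in\Omega$ with
$$T(\tilde z)\le T(z)-\theta,\qquad\|\tilde z-z\|^2\le\theta\,(H(z)-H(\tilde z)).$$
The triangle and Cauchy–Schwarz inequalities give $\|\tilde z-x_0\|^2\le(t+\theta)(H(x_0)-H(\tilde z))$. So $(t+\theta,\tilde z)\in\mathcal K$, a contradiction. Therefore $z\in\overline\Omega\cap E=\partial E$, and (9) gives (7). ■

*Theorem 1:* Suppose that $W_1$ and $W_2$ satisfy Assumption 1 and have the same convergence time $T$ on $\mathbb R^q$, hence the same target $E$. Then the following are true.

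a) For each $x_0$ with $0<T(x_0)<+\infty$ there is $z\in\partial E$ such that
$$W_1(x_0)-W_2(x_0)=W_1(z)-W_2(z).$$

b) If $T$ is finite on a dense set, and $W_1$ and $W_2$ take finitely many values on $E$, then $W_1-W_2$ is constant on $\mathbb R^q$. ■

*Proof:* a) Let $W=W_1$ and $U=W_2$. By Property 4, applied to $W_2$, condition (6) holds with equality for every $\rho$. Take $\rho(s)=k\,(s-h(x_0))^2$, $k=1,2,\dots$. Lemma 1 gives $z_k\in\partial E$ with
$$k\,(h(z_k)-h(x_0))^2+\frac{\|z_k-x_0\|^2}{T(x_0)}\le W_1(x_0)-\inf W_1.$$
The sequence $z_k$ is bounded, and each of its limit points $z\in\partial E$ satisfies $h(z)=h(x_0)$.

b) By a), the continuous function $h$ maps a dense set, and hence all of $\mathbb R^q$, into the finite set $h(E)$. Since $\mathbb R^q$ is connected, $h$ is constant. ■

*Remarks:*

1) Part b) applies when $E$ is a finite set of local minimizers, reached in finite time from a dense set of states. The times then determine the relative depths of all these minima, although no trajectory joins two of them.

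2) The proof of a) uses the equality of the two times only in a neighborhood of the closed ball with center $x_0$ and radius $[T(x_0)(W_1(x_0)-\inf W_1)]^{1/2}$.

### B. Convex Programming Problems

*Assumption 2:* The energy $W:\mathbb R^q\to\mathbb R$ is convex and bounded below, and the target is a nonempty set of the form $E=\{x:W(x)\le\ell\}$. ■

Let $\mathcal U(T)$ be the family of convex functions $U:\mathbb R^q\to\mathbb R$ such that $U\le0$ where $T=0$, and
$$U(y)\le U(y-s\zeta)+s\qquad\text{whenever }T(y)>0,\ \zeta\in\hat\partial T(y),\ s>0. \tag{10}$$
This family depends only on $T$, and it is defined by linear inequalities on the values of $U$.

*Theorem 2:* Suppose that Assumption 2 holds. Then, at every $x_0$ with $0<T(x_0)<+\infty$,
$$W(x_0)-\ell=\max_{U\in\mathcal U(T)}U(x_0). \tag{11}$$
In particular, two convex energies on $\mathbb R^q$ whose circuits reach their minimizers in the same finite time from every state differ by a constant. ■

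*Proof:* For $y$ and $\zeta$ as in (10), take $\xi$ from Property 4. Convexity gives
$$W(y-s\zeta)\ge W(y)-s\langle\xi,\zeta\rangle=W(y)-s.$$
Hence $W-\ell\in\mathcal U(T)$.

Conversely, let $U\in\mathcal U(T)$ and $h=W-U$. From (10) we have $U'(y;-\zeta)\ge-1$, so there is $\eta\in\partial U(y)$ with $\langle\zeta,\eta\rangle\le1$. Thus (6) holds for every nondecreasing $\rho$. Take $\rho(s)=k\,(\max\{0,s-h(x_0)\})^2$, and let $k\to+\infty$ as in Theorem 1. We obtain $z\in\partial E$ with $h(z)\le h(x_0)$. Since $W(z)=\ell$ and $U(z)\le0$, it follows that $\ell\le W(x_0)-U(x_0)$. This proves (11). The last assertion is the case $\ell=\min W$. ■

*Remark:* Finite-time convergence to the optimum is not essential. If $\ell>\inf W$, then $T$ is finite everywhere, by the standard estimate $W(x(t))\le W(z)+\|x(0)-z\|^2/(2t)$, valid for all $z$. Hence the time needed to reach a prescribed energy tolerance determines $W-\ell$ outside the tolerance region. This covers the quadratic programming circuit of [2] and, for convex problems, NPC itself.

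### C. Errors in the Convergence Time

Here we normalize the energies to have minimum zero. If $W$ is $L$-Lipschitz and the target is its set of minimizers, (4) gives
$$0\le W(x)\le L^2\,T(x). \tag{12}$$

*Theorem 3:* Let $W_1$ and $W_2$ be convex and $L$-Lipschitz on $\mathbb R^q$, with minimum zero. Suppose that their convergence times $T_1$ and $T_2$ to the respective sets of minimizers are finite, and that $|T_1-T_2|\le\epsilon$ on $\mathbb R^q$, where $\epsilon>0$. If $\bar T>\epsilon$ and $T_1(x_0),T_2(x_0)\le\bar T$, then
$$|W_1(x_0)-W_2(x_0)|\le\frac{100\,L^2\,\bar T}{\ln(\bar T/\epsilon)}. \tag{13}$$
■

*Proof:* Let $K=\ln(\bar T/\epsilon)$. If $K\le100$, then (13) follows from (12). Suppose that $K>100$, and set
$$\mu=\frac{32}{K},\qquad\lambda=1+\mu,\qquad\theta=\frac{4\epsilon}{\mu},\qquad\Lambda=\lambda L.$$
Note that $\Lambda^2\le2L^2$.

We alternately run the second circuit backward for a time $\theta$ and the first circuit forward for a time $\lambda\theta$. Precisely, let $y_0=x_0$. Given $y_k$, let $z_k(\cdot)$ solve $\dot z\in\partial W_2(z)$ on $[0,\theta]$ with $z_k(0)=y_k$. Such a solution exists because $\partial W_2$ is bounded. Let $w_k(\cdot)$ solve $\dot w\in-\partial W_1(w)$ with $w_k(0)=z_k(\theta)$, and put $y_{k+1}=w_k(\lambda\theta)$.

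By Property 3 b),
$$T_1(z_k(\theta))\le T_2(z_k(\theta))+\epsilon\le T_2(y_k)+\theta+\epsilon\le T_1(y_k)+\theta+2\epsilon.$$
Since $\lambda\theta=\theta+4\epsilon$, we obtain $T_1(y_{k+1})\le\max\{0,T_1(y_k)-2\epsilon\}$. After $n=\lceil\bar T/(2\epsilon)\rceil\le\bar T/\epsilon$ steps, $T_1(y_n)=0$. Hence, by (12),
$$W_1(y_n)=0,\qquad W_2(y_n)\le L^2\epsilon,\qquad\Theta:=n\theta\le4\bar T/\mu. \tag{14}$$

For $t=k\theta+s$, $0\le s\le\theta$, define
$$y(t)=z_k(s)+w_k(\lambda s)-z_k(\theta),\qquad\alpha(t)=-\lambda\dot w_k(\lambda s),\qquad\beta(t)=\dot z_k(s).$$
Then $y(k\theta)=y_k$ and $\dot y=\beta-\alpha$. For a.a. $t$, the vectors $\alpha(t)$ and $\beta(t)$ are subgradients of $G_1=\lambda W_1$ and $G_2=W_2$, respectively, at points within distance $\Lambda\theta$ of $y(t)$. Both functions are $\Lambda$-Lipschitz, so the hypotheses of Lemma 2 in Appendix I hold with $\delta=2\Lambda^2\theta$. That lemma, with $N=K/2$, and (14) give
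$$W_2(x_0)-\lambda W_1(x_0)\le L^2\epsilon+\frac{256\Lambda^2\Theta}{K^2}+8\Lambda^2\theta e^{K/2}.$$
Adding $\mu W_1(x_0)\le\mu L^2\bar T$, and using $\epsilon=\bar Te^{-K}$, we get
$$W_2(x_0)-W_1(x_0)\le L^2\bar T\left(\frac{32}{K}+e^{-K}+\frac{64}{K}+2Ke^{-K/2}\right)\le\frac{100L^2\bar T}{K}.$$
Exchanging the two circuits completes the proof. ■

*Remark:* Apart from $L$ and $\bar T$, the bound involves no data of the problems. In particular, the dimension and the minimum speed used in the estimates of [2] do not appear. The constant is too large for numerical use, and we do not know whether the logarithm can be replaced by a power.

## IV. Linear Programming Problems

Let $\phi(x)=\langle a,x\rangle$ and $f_j(x)=\langle A_j,x\rangle-c_j$, so that
$$W(x)=\langle a,x\rangle+\sigma\sum_{j=1}^p\max\{0,c_j-\langle A_j,x\rangle\}. \tag{15}$$
We adopt the setting of [2, Sec. IV].

*Assumption 3:* The set $\mathcal S$ is bounded, the origin is strictly feasible (all $c_j<0$), and
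$$\sigma>\Gamma_{\rm LP}=\frac{\|a\|\max_{x\in\mathcal S}\|x\|}{\min_j(-c_j)}.\qquad\blacksquare$$

By [2, Ths. 2 and 5], $W$ then has minimum $\phi_m$, attained exactly on $\mathcal M$. We take $E=\mathcal M$.

*Property 6:* Under Assumption 3, $T$ is finite, Lipschitz, and piecewise affine on $\mathbb R^q$, with finitely many polyhedral pieces. ■

*Proof:* See Appendix II. ■

The next theorem says that the convergence time of the convergence time is the energy gap.

*Theorem 4:* Suppose that Assumption 3 holds, and let $x_0\notin\mathcal M$. Then the reciprocal inclusion (5) has a solution starting from $x_0$. Every such solution can be continued until it reaches $\mathcal M$, and its first arrival occurs exactly at the instant
$$s_1=W(x_0)-\phi_m. \tag{16}$$
■

*Proof:* We first construct a local solution from any $x\notin\mathcal M$. By Property 6, $g=T'(x;\cdot)$ is Lipschitz and positively homogeneous, and $T(x+u)=T(x)+g(u)$ for small $u$. Let $v$ minimize $g(u)+\|u\|^2/2$. Then
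$$g(u)\ge g(v)-\langle v,u-v\rangle-\tfrac12\|u-v\|^2\qquad\forall u\in\mathbb R^q,$$
so $-v\in\hat\partial g(v)$. By homogeneity, $-v\in\hat\partial g(sv)$ for all $s>0$, and hence $-v\in\hat\partial T(x+sv)$ for small $s>0$. Thus $y(s)=x+sv$ is a local solution of (5).

By Zorn's lemma, a solution from $x_0$ that has not reached $\mathcal M$ extends to one that is maximal among solutions lying outside $\mathcal M$. By local existence, its domain is an interval $[0,s_1)$. Property 5 gives $s_1\le W(x_0)-\phi_m$.

The speed $\|\dot y\|$ is at most the Lipschitz constant of $T$, so $y(s)$ has a limit as $s\to s_1$. This limit belongs to $\mathcal M$, since otherwise the local construction would extend the solution. Letting $s\to s_1$ in Property 5 gives (16). ■

*Theorem 5:* Consider the LP circuits that satisfy Assumption 3, have all $A_j\ne0$, and have pairwise distinct hyperplanes $\Pi_j=\{x:f_j(x)=0\}$. If two such circuits have the same convergence time on $\mathbb R^q$, then they have the same cost vector $a$, the same number of constraints, and, up to order, the same pairs $(\sigma A_j,\sigma c_j)$. ■

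*Proof:* By Theorem 4, $T$ determines $W-\phi_m$. Since the origin is strictly feasible, $a=\nabla W(0)$. By (15), $W$ fails to be differentiable exactly on the union of the $\Pi_j$, and this union determines the individual hyperplanes.

Cross $\Pi_j$ at a point $x$ lying on no other hyperplane, moving toward the side that contains the origin. The jump of $\nabla W$ is $\sigma A_j$, and then $\sigma c_j=\langle\sigma A_j,x\rangle$. ■

*Remarks:*

1) No more could be recovered, since (15) depends on $\sigma$, $A_j$, and $c_j$ only through these products. Theorem 5 includes redundant constraints, even those whose hyperplanes do not meet $\mathcal S$.

2) The proofs of Property 6 and Theorem 4 apply to every convex piecewise affine $W$ that has a minimizer. For $W=\sum_i|x_i|$ we have $T=\max_i|x_i|$, and reciprocity reduces to the duality of these two norms (cf. [8]). In general $T$ is not convex, and $\hat\partial T$ in (5) cannot be replaced by Clarke's gradient, as the next example shows.

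*Example 1:* Minimize $x_2$ subject to the four constraints
$$1-x_2\pm x_1\ge0,\qquad1+x_2\pm x_1/2\ge0.$$
Take $\sigma=2>\Gamma_{\rm LP}=\sqrt{17}/3$. The optimum is $(0,-1)$, and $\phi_m=-1$. A trajectory in $\mathcal S$ falls with velocity $(0,-1)$ and then slides along a lower edge with velocity $(-2\operatorname{sgn}x_1,-1)/5$. Hence
$$T(x)=1+x_2+2|x_1|,\qquad x\in\mathcal S.$$

From $x_0=(2/3,0)$, G-NPC needs the time $7/3$. The reciprocal trajectory follows a different path. It moves with velocity $(-2,-1)$ for a time $1/3$, and then with velocity $(0,-1)$ for a time $2/3$. The total is $1=W(x_0)-\phi_m$, in agreement with (16).

Now write $x=(0,1)+u$, with $u$ small. The velocity of G-NPC is $(-2\operatorname{sgn}u_1,-3)$ if $|u_2|<|u_1|$, and $(0,-5)$ if $u_2>|u_1|$. Following it until it enters $\mathcal S$, we find
$$T(x)-2=\begin{cases}(4|u_1|-u_2)/5,&|u_2|\le|u_1|\\(2|u_1|+u_2)/5,&u_2\ge|u_1|.\end{cases}$$
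The four gradients $(\pm4,-1)/5$ and $(\pm2,1)/5$ have mean zero, so $0\in\partial T(0,1)$. Thus the inclusion $\dot y\in-\partial T(y)$ has a stationary solution that never reaches $\mathcal M$. ■

*Example 2:* Infeasible initial states cannot be dispensed with. Let $1\le b\le2$, and minimize $x_1+bx_2$ subject to
$$1+x_2\ge0,\qquad1-x_1\ge0,\qquad1+x_1-x_2\ge0.$$
Here $\Gamma_{\rm LP}\le5$, and we take $\sigma=6$. A trajectory starting in $\mathcal S$ moves with velocity $(-1,-b)$ until $x_2=-1$. It then slides with velocity $(-1,0)$ to the optimum $(-2,-1)$. Therefore $T(x)=x_1+2$ on $\mathcal S$, whatever the value of $b$.

These are also the trajectories of the projected gradient system, whose energy is $\phi$ on $\mathcal S$ and $+\infty$ elsewhere. Hence Theorem 2 does not extend to extended-valued convex energies. The finite saturation level of the diodes is what makes $b$ recoverable. ■

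## V. Conclusion

The paper has shown that the convergence time of G-NPC determines a convex energy, up to a constant, wherever that time is finite. Uniqueness extends to the nonconvex regular energies of Theorem 1, and the recovery is stable in the Lipschitz convex case. For LP circuits, the energy gap and the convergence time are obtained from one another by following a gradient inclusion and timing its arrival. An exact expression for the time, as opposed to the estimates of [2], must therefore involve every constraint.

Two questions remain open. The first is the optimal modulus in Theorem 3. The second is whether an LP problem can be recovered from a number of adaptively chosen time measurements that is polynomial in its size, since our results use the time on a continuum of initial states.

## Appendix I

The next lemma is a quantitative substitute for (8) when the subgradients are only approximate.

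*Lemma 2:* Let $G_1,G_2$ be convex and $\Lambda$-Lipschitz on $\mathbb R^q$, with $\Lambda>0$, and let $\delta>0$. Let $y:[0,\Theta]\to\mathbb R^q$ be absolutely continuous with $\dot y=\beta-\alpha$, where $\alpha,\beta$ are measurable and have norm at most $\Lambda$. Suppose that, for a.a. $t$ and all $x$,
$$\begin{aligned}G_1(x)&\ge G_1(y(t))+\langle\alpha(t),x-y(t)\rangle-\delta\\G_2(x)&\ge G_2(y(t))+\langle\beta(t),x-y(t)\rangle-\delta.\end{aligned} \tag{17}$$
Put $\Delta_i=G_i(y(\Theta))-G_i(y(0))$. Then, for every $N\ge1$,
$$\Delta_1-\Delta_2\le\frac{64\Lambda^2\Theta}{N^2}+4\delta e^N.\qquad\blacksquare$$

*Proof:* Extend $\alpha$ and $\beta$ by zero, and $y$ continuously by constants, to all of $\mathbb R$. Put $v=\beta-\alpha$ and $\gamma=\alpha+\beta$. For $r>0$,
$$r\Delta_1=\int_{\mathbb R}[G_1(y(t))-G_1(y(t-r))]\,dt\le\int_{\mathbb R}\langle\alpha(t),y(t)-y(t-r)\rangle\,dt+\delta\Theta+\Lambda^2r^2.$$
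Here we used (17) on $[0,\Theta]$. On $[\Theta,\Theta+r]$ the first integrand is at most $2\Lambda^2(\Theta+r-t)$, and elsewhere it vanishes. In the same way,
$$r\Delta_2\ge\int_{\mathbb R}\langle\beta(t),y(t+r)-y(t)\rangle\,dt-\delta\Theta-\Lambda^2r^2.$$

Subtract, multiply by $\tau^{-2}e^{-r/\tau}$ with $\tau>0$, and integrate over $r>0$. This gives
$$\Delta_1-\Delta_2\le\int_{\mathbb R}\bigl(\langle\alpha,v^-\rangle-\langle\beta,v^+\rangle\bigr)dt+\frac{2\delta\Theta}{\tau}+4\Lambda^2\tau, \tag{18}$$
where $v^\pm(t)=\int_0^\infty\tau^{-1}e^{-s/\tau}v(t\pm s)\,ds$. The Fourier transforms of $v^\pm$ are $\hat v(\omega)/(1\mp i\omega\tau)$. By Parseval's identity, the integral in (18) is at most
$$\frac1{2\pi}\int_{\mathbb R}\frac{-\|\hat v\|^2+|\omega|\tau\,\|\hat\gamma\|\,\|\hat v\|}{1+\omega^2\tau^2}\,d\omega. \tag{19}$$

We now average over the time constant $\tau$. Set $\tau=(\delta/\Lambda^2)e^u$, and give $u\in[0,N]$ the probability density $2u/N^2$. The last two terms of (18) have total average at most
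$$\frac{4\Lambda^2\Theta}{N^2}+4\delta e^N. \tag{20}$$

For fixed $\omega\ne0$, define $u_0$ by $|\omega|\tau=e^{u-u_0}$, and put
$$I=\int_0^N\frac{u\,du}{\cosh(u-u_0)},\qquad J=\int_0^N\frac{u\,du}{1+e^{2(u-u_0)}}.$$
The average of the integrand in (19) is
$$\frac{-2J\|\hat v\|^2+I\|\hat\gamma\|\,\|\hat v\|}{N^2}\le\frac{I^2}{8JN^2}\,\|\hat\gamma\|^2.$$

We claim that $I^2\le120J$. If $u_0\le1$, the inequality $1/\cosh(u-u_0)\le2e^{u_0-u}$ gives $I\le2e^{u_0}$. Integration over $[0,1]$ gives $J\ge e^{2u_0-2}/4$. Hence $I^2/J\le16e^2<120$.

If $u_0>1$, let $u_1=\min\{u_0,N\}\ge1$. Integration over $[0,u_1]$ gives $J\ge u_1^2/4$. On $[0,N]$ we have $u\le u_1+\max\{0,u-u_0\}$, so $I\le\pi u_1+2$. Hence $I^2/J\le4(\pi+2)^2<120$, which proves the claim.

The average of (19) is therefore at most $(15/N^2)\int\|\gamma\|^2dt\le60\Lambda^2\Theta/N^2$. Adding (20) completes the proof. ■

## Appendix II

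*Proof of Property 6*

The least-norm element $m(x)$ of $\partial W(x)$ depends only on the signs of the $f_j(x)$. It therefore takes finitely many values, and it vanishes exactly on $\mathcal M$. Let $\kappa>0$ be the least nonzero value of $\|m\|$, and let $L$ be a Lipschitz constant of $W$. As in [2], (4) gives
$$T(x)\le\frac{W(x)-\phi_m}{\kappa^2}\le\frac{L}{\kappa^2}\operatorname{dist}(x,\mathcal M).$$
At time $T(x)$, the solution starting from another point $\tilde x$ is within $\|\tilde x-x\|$ of $\mathcal M$. Hence $T(\tilde x)\le T(x)+L\kappa^{-2}\|\tilde x-x\|$. So $T$ is finite and Lipschitz.

Consider an interval on which $\|m(x(t))\|$ is constant, and let $t_n\to t$ within it. Every limit point of $m(x(t_n))$ belongs to $\partial W(x(t))$ and has norm $\|m(x(t))\|$, so it equals $m(x(t))$. Thus $m(x(t))$ is continuous on the interval and, having finitely many values, is constant there. Since $\|m(x(t))\|$ is nonincreasing, each trajectory consists of straight segments with pairwise distinct velocities.

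It follows that $T(x)=t$ if and only if there are distinct nonzero values $m_1,\dots,m_n$ of $m$, with $n\ge0$, and durations $t_1,\dots,t_n>0$ with sum $t$, such that
$$m\Bigl(x-\sum_{k<i}t_km_k-s\,m_i\Bigr)=m_i\quad\text{for all }i\text{ and }0\le s<t_i,\qquad x-\sum_{k=1}^nt_km_k\in\mathcal M.$$

There are finitely many lists $m_1,\dots,m_n$. For each list, this condition is built from linear inequalities by Boolean operations and quantifiers. By Fourier–Motzkin elimination, the graph of $T$ is a finite union of sets, each defined by finitely many strict or nonstrict linear inequalities. The graph is closed, so it is a finite union of closed convex polyhedra. On the projection of each of them, $T$ has a convex graph and is therefore affine. ■
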